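# On the Double Descent Plateau in LSTD with Random Features: A Cauchy Law for the Learned Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman error of Least-Squares Temporal Difference (LSTD) learning with random features has been described by a deterministic curve that peaks when the number $N$ of features equals the number $m$ of visited states. The formula for this curve has a denominator that can turn negative when some observed next states are never updated, as happens with truncated episodes or replayed transitions. We ask what LSTD returns in that case. For Gaussian features, with an arbitrary kernel and data set, we show that the learned value function is asymptotically a Cauchy process. For minimum-norm LSTD this holds from $N=m$ up to a critical window around a second threshold $N_*$, which is determined by the angles between state features and temporal-difference features. On this interval the Mean-Squared Bellman Error (MSBE) follows a Lévy law, and the second descent begins only at $N_*$. The center of the Cauchy process moves from the minimum-norm solution of the empirical Bellman equations to the kernel TD solution. The proofs rest on a dimension-free total variation bound for the null vector of a Gaussian matrix with an arbitrary mean.

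## 1 Introduction

Temporal Difference (TD) methods are often run with about as many parameters as observed states. In supervised learning this is the regime of double descent, which Random Matrix theory describes precisely (Louart et al., 2018; Mei & Montanari, 2022). Brellmann et al. (2024) carried the analysis over to LSTD (Bradtke & Barto, 1996). Their Theorem 5.3 writes the true MSBE as a bias plus a second-order correction, which produces a peak at $N=m$.

They assume that the empirical transition model matrix has a positive-definite symmetric part. This forces every observed next state to be the starting state of some observed transition. That is natural for one long trajectory. It fails for short episodes in a large state space, even on-policy. The denominator of the correction can then be negative on a whole interval of widths, where the formula predicts a negative variance.

We ask what replaces the formula there. The answer is an explicit probability law.

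**Contributions.** We work with Gaussian features and place no sampling assumption on the data.

1. For every width and every $l_2$-regularization, we reduce LSTD to a Gaussian fixed-point equation. When this equation is unstable, the predictions are close to a multivariate Cauchy vector, with a non-asymptotic total variation bound (Theorem 5.1).
2. For minimum-norm LSTD, we give the center and scale of this law in deterministic form, for all $m\le N<N_*$ outside an explicit critical window (Theorem 5.2).
3. We show that the true MSBE follows a Lévy law on this interval, so the peak becomes a plateau (Theorem 5.3). For short episodes and a discount factor close to one, the plateau extends almost to $N=2m$.
4. We show that the null vector of a Gaussian matrix with an arbitrary mean is close in total variation to a Bingham distribution. The error depends only on an effective dimension (Theorem A.1).

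## 2 Related Work

**Over-parameterized TD learning.** Ghavamzadeh et al. (2010) bound the error of LSTD with Gaussian random projections. Thomas (2022) observes a peak for off-policy linear TD with a rank-one transition matrix, and Brellmann et al. (2024) derive deterministic limits for on-policy LSTD. Xiao et al. (2022) show that over-parameterized TD and residual minimization select different solutions of the Bellman equations. These two solutions are the endpoints of our path of centers. To our knowledge, no limit law was known for high-dimensional LSTD in a regime where its error does not concentrate.

**Random linear systems.** Girko's arctangent law gives Cauchy limits for systems with independent centered coefficients (Girko, 1996). Nguyen & Vu (2018) prove that null vectors of centered i.i.d. matrices are asymptotically Gaussian. Bousseyroux et al. (2024) find a Student law for a diagonal resolvent entry of the complex Ginibre matrix, which corresponds to a scalar mean. LSTD requires an arbitrary and possibly ill-conditioned mean.

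**Non-Hermitian eigenvectors.** Writing the law of an eigenvector as a spherical Gaussian weight times an expected determinant goes back to Edelman et al. (1994). Fyodorov (2025) gives a Kac–Rice version. Osman (2024) and Dubova et al. (2024) combine such formulas with local laws to prove that eigenvectors of i.i.d. matrices are Gaussian. We start from a formula of the same type. The new step is to apply it a second time, to the expected determinant itself, which removes the need for a local law. Our equation for $\hat\tau$ is the Hermitization equation of Feinberg & Zee (1997). Lemma A.2 follows the conditioning method of Diaconis & Freedman (1987).

## 3 Preliminaries

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The total variation distance between the laws of two random variables is $d_{\rm TV}$, and $\Rightarrow$ denotes convergence in law. The symbol $\lesssim$ hides an absolute constant. Throughout, $g\sim\mathcal N(0,I_k)$ and $g_0\sim\mathcal N(0,1)$ are independent. Thus $g/g_0$ is a standard multivariate Cauchy vector, and $1/g_0^2$ has the standard Lévy law.

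**Markov Reward Processes.** We consider a finite state space $\mathcal S$, a transition matrix $P$, mean rewards $\bar r$ and a discount factor $\gamma\in[0,1)$. The diagonal matrix $D_\pi$ holds an evaluation distribution $\pi$.

**Linear Function Approximation.** A kernel on $\mathcal S$ can be written as $\Phi(s,s')=\langle\omega(s),\omega(s')\rangle$ with $\omega(s)\in\mathbb R^d$. Let $\Omega$ have columns $\omega(s)$. A vector $v\in\mathbb R^d$ represents the value function $s\mapsto\langle v,\omega(s)\rangle$, and

$$\operatorname{MSBE}(v)=|\Lambda v-D_\pi^{1/2}\bar r|^2,\qquad \Lambda=D_\pi^{1/2}(I-\gamma P)\Omega^T .$$

## 4 System Model

### 4.1 Regularized LSTD with Gaussian Random Features

**Random Features.** The feature vector of $s$ is $W\omega(s)$, where $W\in\mathbb R^{N\times d}$ has i.i.d. $\mathcal N(0,1)$ entries. This is the model of Brellmann et al. with a linear activation. For a nonlinear activation, it is the Gaussian model with the same Gram matrix $\Phi$.

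**Regularized LSTD.** Fix transitions $(s_i,r_i,s_i')_{i\le n}$ and set

$$B=\sum_i\omega(s_i)\big(\omega(s_i)-\gamma\omega(s_i')\big)^T,\qquad b=\sum_i r_i\,\omega(s_i).$$

LSTD returns $\hat\theta=(WBW^T+\lambda I)^{-1}Wb$, and its value function is represented by $\hat v=W^T\hat\theta$.

**Source States.** We call the $s_i$ *source states*, and let $m$ be the dimension of the span of the $\omega(s_i)$. For a positive-definite kernel, $m$ is the number of distinct source states. Choose orthonormal coordinates $\mathbb R^d=\mathbb R^m\times\mathbb R^k$ whose first factor is this span, enlarging $d$ if needed so that $k\ge1$. Then

$$B=\begin{pmatrix}B_0&B_1\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}b_0\\0\end{pmatrix},\qquad W^T=\begin{pmatrix}Z\\G\end{pmatrix},\qquad \hat v=\begin{pmatrix}\hat w\\\hat\zeta\end{pmatrix},$$

where $Z$ and $G$ are independent standard Gaussian matrices. The LSTD equation reads $(Z^TB_0Z+\lambda I)\hat\theta=Z^T(b_0-B_1\hat\zeta)$. With $R=(Z^TB_0Z+\lambda I)^{-1}Z^T$, it becomes

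$$\hat\theta=\theta_0+M\hat\zeta,\qquad \hat\zeta=G\hat\theta,\qquad\text{where }\theta_0=Rb_0,\quad M=-RB_1. \tag{1}$$

Both $\theta_0$ and $M$ are independent of $G$. The matrix $I-GM$ is almost surely invertible, because its determinant is a nonzero polynomial in $G$. For the same reason $R$ exists almost surely when $\lambda>0$. By $\lambda=0$ we mean the limit $\lambda\downarrow0$. It exists and satisfies (1) whenever $R$ has a limit.

### 4.2 Minimum-Norm LSTD and the Second Threshold

**Assumption 1 (Minimum-Norm Regime).** We have $\lambda=0$, $N\ge m$ and $b\neq0$, and $B_0$ is invertible.

The last condition says that kernel LSTD is well defined. Under Assumption 1, put

$$w_0=B_0^{-1}b_0,\qquad F=-B_0^{-1}B_1,\qquad Z^+=Z^T(ZZ^T)^{-1}.$$

Then $\theta_0=Z^+w_0$ and $M=Z^+F$. The vector $\hat v$ lies in the solution set of the empirical Bellman equations,

$$\mathcal V=\{v:Bv=b\}=\{(w_0+F\zeta,\zeta):\zeta\in\mathbb R^k\}.$$

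Let $f_1^2,\dots,f_m^2$ be the eigenvalues of $FF^T$. The row space of $B$, which consists of combinations of TD features, is the graph of $-F^T$. Hence $f_j=\tan\vartheta_j$, where the $\vartheta_j$ are the principal angles between this space and the span of the source features. We define the *second threshold* $N_*$ and its *window* $\eta$ by

$$N_*=\sum_{j=1}^m(1+f_j^2)=\sum_{j=1}^m\frac1{\cos^2\vartheta_j},\qquad \eta^2=\sum_{j=1}^mf_j^2(1+f_j^2).$$

For a positive-definite kernel and $\gamma>0$, we have $N_*>m$ exactly when some next state is not a source state.

## 5 Asymptotic Analysis of LSTD

### 5.1 A Conditional Cauchy Law

We first condition on $Z$, that is, on the features of the source states. For $u>0$ let

$$K(u)=(I+uM^TM)^{-1},\qquad \psi(u)=\operatorname{Tr}\big(M^TMK(u)\big).$$

Let $\mu(u)$ and $q(u)$ be the minimizer and the minimum of $\zeta\mapsto|\zeta|^2+u|\theta_0+M\zeta|^2$. The function $\psi$ decreases from $\|M\|_F^2$ to $0$. The next result is proved in Appendix B.

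**Theorem 5.1 (Conditional Law).** *Fix $N$, $\lambda$ and $Z$ such that (1) is defined and $\theta_0\ne0$. Conditionally on $Z$, the following hold.*

*(a) Suppose $\|M\|_F>1$. Let $\hat\tau$ solve $\psi(\hat\tau)=1$, let $\hat K,\hat\mu,\hat q$ be the values of $K,\mu,q$ at $\hat\tau$, and let $\hat\kappa=\|I-\hat K\|_F^2$. For every affine map $L:\mathbb R^k\to\mathbb R^\ell$,*

$$d_{\rm TV}\Big(L(\hat\zeta),\,L\big(\hat\mu+\sqrt{\hat q}\,\hat K^{1/2}g/g_0\big)\Big)\lesssim\frac{\ell}{\sqrt{\hat\kappa}},\qquad d_{\rm TV}\big(|\hat\theta|^2,\,\hat q/g_0^2\big)\lesssim\frac1{\sqrt{\hat\kappa}}.$$

*(b) For any $M$, we have $d_{\rm TV}\big(\hat\zeta/|\hat\theta|,\,g\big)\le\Pr(|Mg|\ge1)$.*

**Remark 1.** Given $Z$, the predictions at any $\ell$ states are an affine function of $\hat\zeta$, so part (a) applies to them. No bound on a norm or a condition number is assumed.

### 5.2 Asymptotic Value Function

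Under Assumption 1 the parameters of the law become deterministic. For $m\le N<N_*$, let $\rho\in(0,1]$ be the unique solution of

$$N=\sum_{j=1}^m\frac{1+f_j^2}{1+\rho f_j^2}. \tag{2}$$

For $N\ge N_*$, let $\rho=0$. Let $v_\rho$ and $q_\rho$ be the minimizer and the minimum of $\rho|w|^2+|\zeta|^2$ over $(w,\zeta)\in\mathcal V$. Finally, set

$$K_\rho=(I+\rho F^TF)^{-1},\qquad \xi_\rho=\big(FK_\rho^{1/2}g,\;K_\rho^{1/2}g\big).$$

Limits are taken along arbitrary sequences of kernels, data sets and widths. The next result is proved in Appendix C.

**Theorem 5.2 (Asymptotic Value Function).** *Let Assumption 1 hold.*

*(a) If $(N_*-N)/\eta\to\infty$, then for any deterministic linear maps $L$ of bounded rank,*

$$d_{\rm TV}\Big(L\hat v,\;L\big(v_\rho+\sqrt{q_\rho}\;\xi_\rho/g_0\big)\Big)\to0,\qquad\text{and}\qquad \frac{|\hat\theta|^2}{q_\rho}\Rightarrow\frac1{g_0^2}.$$

*(b) If $(N-N_*)/(1+\eta)\to\infty$, there is a coupling under which, with probability tending to one,*

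$$\hat v=v_0+|\hat\theta|\,\xi_0,\qquad\text{and}\qquad |\hat\theta|^2=(1+o_P(1))\frac{|w_0|^2}{N-N_*}.$$

**Remark 2.** At $N=m$ we have $\rho=1$, and the center is the minimum-norm element of $\mathcal V$. As $N$ increases to $N_*$, $\rho$ decreases to $0$ and the center moves to the kernel TD solution $v_0=(w_0,0)$.

**Remark 3.** The Cauchy law is stable with index one. In case (a), averaging a prediction over a fixed number of independent feature draws therefore leaves its limit law unchanged.

### 5.3 Asymptotic Mean-Squared Bellman Error

Let $\Gamma$ be the covariance matrix of $\Lambda\xi_\rho$.

**Assumption 2 (Spread Error).** $\operatorname{Tr}\Gamma/\|\Gamma\|\to\infty$.

For example, this holds if $\Phi=I$, $\pi$ is uniform and stationary, $\gamma$ is fixed, $\|F\|$ is bounded and $k\to\infty$. The next result is proved in Appendix D.

**Theorem 5.3 (Asymptotic MSBE).** *Let Assumptions 1 and 2 hold.*

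*(a) If $(N_*-N)/\eta\to\infty$, there are random variables $g_N\Rightarrow\mathcal N(0,1)$ such that*

$$\operatorname{MSBE}(\hat v)=(1+o_P(1))\Big[\operatorname{MSBE}(v_\rho)+\frac{q_\rho\operatorname{Tr}\Gamma}{g_N^2}\Big].$$

*(b) If $(N-N_*)/(1+\eta)\to\infty$, then*

$$\operatorname{MSBE}(\hat v)=(1+o_P(1))\Big[\operatorname{MSBE}(v_0)+\frac{|w_0|^2\operatorname{Tr}\Gamma}{N-N_*}\Big].$$

**Remark 4.** In Appendix C of Brellmann et al., the denominator of the correction takes the form $1-\frac1N\|(B+\epsilon I)^{-1}B\|_F^2$, where $\epsilon$ is a rescaled regularization. As $\epsilon\to0$ it tends to $1-N_*/N$. Part (b) has the form of their result and shows that the threshold is sharp. Part (a) describes the range where that denominator is negative.

**Remark 5.** We have $q_\rho=\rho\,w_0^T(I+\rho FF^T)^{-1}w_0$. If $\|F\|$ is bounded and $\rho$ is bounded below, the random term in (a) has the same order as at $N=m$. It exceeds the corresponding term in (b) by a factor of order $N-N_*$. This is the sense in which the peak is a plateau.

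## 6 Examples

We take $\Phi=I$ and $\gamma>0$. Then $F_{ss'}=\mathbb E_s[\gamma^T\mathbf 1\{s_T=s'\}]$, where $T$ is the first time the empirical chain leaves the source states.

**Truncated Episodes.** Suppose the data consist of $J$ episodes of $h$ transitions, with no repeated state. Then $m=Jh$, and $FF^T$ has $J$ nonzero eigenvalues, all equal to $f^2=\gamma^2+\gamma^4+\dots+\gamma^{2h}$. Thus

$$\frac{N_*}{m}=1+\frac{f^2}{h},\qquad \rho f^2=\frac{N_*-N}{N-m+J},\qquad \eta^2=Jf^2(1+f^2).$$

For $\gamma=0.99$ and $h=20$, the plateau runs from $N=m$ to $N\approx1.82\,m$.

**Isolated Transitions and Regularization.** The case $h=1$ models replayed transitions from a large state space. Here Theorem 5.1 is explicit on both sides of $N=m$ and for every regularization. Let $r=(r_i)_{i\le n}$ and define

$$\Psi(u)=\frac{\gamma^2}{2\pi}\int\frac{\sqrt{(4c-(x-1-c)^2)_+}}{(x+\bar\lambda)^2+u\gamma^2x}\,dx .$$

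**Corollary 6.1 (Phase Diagram).** *Let $h=1$, $r\neq0$, $N/n\to c\in(0,\infty)$ and $\lambda=n\bar\lambda$, with $\gamma$ and $\bar\lambda\ge0$ fixed. If*

$$1+c+\bar\lambda<\sqrt c\;\frac{2+\gamma^2}{\sqrt{1+\gamma^2}}, \tag{3}$$

*then $\Psi(u_*)=1$ has a unique solution $u_*>0$, and at every unvisited state $s$,*

$$\frac{\gamma\,\langle\hat v,\omega(s)\rangle}{|r|}\Rightarrow\sqrt{u_*}\times\text{standard Cauchy}.$$

*If (3) is strictly reversed, the left-hand side is $O_P(n^{-1/2})$. For $\bar\lambda=0$, condition (3) reads $\frac1{1+\gamma^2}<c<1+\gamma^2$, and*

$$u_*=\min\Big\{c-\frac1{1+\gamma^2},\;1-\frac c{1+\gamma^2}\Big\}.$$

The proof is in Appendix E. With rewards of order one, predictions on the plateau have order $\sqrt n$. Some $c$ satisfies (3) exactly when $\bar\lambda<\gamma^4/(4+4\gamma^2)$, so a small regularization does not remove the plateau. The boundary in (3) agrees with the spectral ellipse of complex non-Hermitian Wishart matrices (Akemann et al., 2021). The corollary supplies the law inside it.

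## 7 Conclusion

When LSTD bootstraps from many states that it never updates, the interpolation peak widens into an interval. On this interval the value function is a Cauchy process and the Bellman error has a Lévy law.

Our proofs require Gaussian features, and we do not prove universality for nonlinear activations. For general data with $\lambda>0$ or $N<m$, the parameters of the law are given conditionally on the source features. We do not determine the limit law in the window $|N-N_*|=O(1+\eta)$. Nor do we treat off-policy instabilities that occur with $B_1=0$.

## A The Null Vector of a Non-Central Gaussian Matrix

In this appendix $D\in\mathbb R^{k\times(k+1)}$ is arbitrary and $G$ is a standard Gaussian matrix of the same size. Let $x$ be the unit null vector of $G-D$, with a uniformly random sign. Let $\beta$ be the *Bingham distribution* on the unit sphere, whose density is proportional to $e^{-|Dy|^2/2}$.

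**Theorem A.1 (Null Vector).** *Let $\tau>0$ be such that $C=(D^TD+\tau I)^{-1}$ satisfies $|\operatorname{Tr}C-1|\le2\|C\|$. Put $\kappa=\|C\|_F^2/\|C\|^2$, and let $\xi\sim\mathcal N(0,C)$. Then:*

1. *$d_{\rm TV}(x,\beta)\lesssim\kappa^{-1/2}$.*
2. *$d_{\rm TV}(Lx,L\xi)\lesssim\ell\kappa^{-1/2}$ for every linear map $L$ of rank $\ell$.*
3. *For every symmetric $A$ and every $t>0$,*
$$\Pr\big(|x^TAx-\operatorname{Tr}AC|>t\|C^{1/2}AC^{1/2}\|_F\big)\lesssim t^{-2}+\kappa^{-1/2}.$$

We may assume that $\kappa$ exceeds a large absolute constant and that $\ell\le\kappa/4$, since the bounds are otherwise trivial. We first study $\beta$. Below, $P_E$ is the orthogonal projection onto a subspace $E$.

**Lemma A.2.** *Let $y\sim\beta$, and let $E$ satisfy $\|CP_E\|_F^2\le\|C\|_F^2/4$, as is the case when $\dim E\le\kappa/4$. Then $P_EC^{-1/2}y$ has a density $f_E$ with respect to the standard Gaussian measure on $E$, and*

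$$f_E\lesssim1,\qquad |f_E(e)-1|\lesssim(\dim E+|e|^2)\,\kappa^{-1/2}. \tag{4}$$

*Moreover, for every symmetric $A$,*

$$\mathbb E\,(y^TAy-\operatorname{Tr}AC)^2\lesssim\|C^{1/2}AC^{1/2}\|_F^2. \tag{5}$$

*Proof.* Let $z$ be standard Gaussian. Since $e^{-\tau|y|^2/2}$ is constant on the sphere, $\beta$ is the law of $C^{1/2}z$ given $z^TCz=1$. Let $p$ be the density of $z^TCz$, and let $p(\cdot\mid e)$ be its density given $P_Ez=e$. Bayes' formula gives $f_E(e)=p(1\mid e)/p(1)$. The formula holds at almost every level, hence at level $1$, because the estimates below show that these densities are continuous and uniformly bounded.

Let $C_\perp$ be the compression of $C$ to $E^\perp$. Then $\|C_\perp\|_F^2\ge\|C\|_F^2-2\|CP_E\|_F^2\ge\|C\|_F^2/2$. With $c=P_{E^\perp}Ce$, the characteristic function of $p(\cdot\mid e)$ is

$$\varphi(u)\exp\!\big(iu\,e^TCe-2u^2c^T(I-2iuC_\perp)^{-1}c\big),\qquad\varphi(u)=\det(I-2iuC_\perp)^{-1/2}.$$

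Concavity of the logarithm gives $|\varphi(u)|\le(1+4u^2\|C\|^2)^{-\kappa/8}$. Hence $\int|u|^j|\varphi(u)|\,du\lesssim\|C\|_F^{-j-1}$ for $j=0,1,2$. The exponent above has nonpositive real part, and its modulus is at most $(|u|\|C\|+2u^2\|C\|^2)|e|^2$. Fourier inversion now yields

$$p(1\mid e)\lesssim\|C\|_F^{-1},\qquad|p(1\mid e)-p(1\mid0)|\lesssim|e|^2\kappa^{-1/2}\|C\|_F^{-1}.$$

Averaging over $e$ gives $|p(1)-p(1\mid0)|\lesssim(\dim E)\,\kappa^{-1/2}\|C\|_F^{-1}$.

It remains to bound $p(1)$ from below. Along any sequence with $\kappa\to\infty$, Lyapunov's theorem and the trace condition give $(z^TCz-1)/\|C\|_F\Rightarrow\mathcal N(0,2)$. For $\kappa\ge8$, the characteristic functions of these variables are bounded by $(1+4u^2/\kappa)^{-\kappa/8}\le(1+u^2/2)^{-1}$. By dominated convergence, $\|C\|_F\,p(1)\to(4\pi)^{-1/2}$. So $p(1)\gtrsim\|C\|_F^{-1}$ once $\kappa$ exceeds an absolute constant, and (4) follows.

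For (5), take an orthonormal eigenbasis $(e_j)$ of $C^{1/2}AC^{1/2}$. The numbers $|Ce_j|^2$ sum to $\|C\|_F^2$, and each is at most $\|C\|_F^2/8$. We can therefore split the basis into at most nine groups, each of total weight at most $\|C\|_F^2/4$. The centered quadratic form splits accordingly. On the span of each group $f_E\lesssim1$, so the second moment of each part is at most a constant times its Gaussian variance. ∎

*Proof of Theorem A.1.* Given Lemma A.2, claims 2 and 3 follow from claim 1, which we now prove.

Define the cofactor vector $\nu$ by $\langle\nu,y\rangle=\det\binom{G-D}{y^T}$. It is parallel to $x$, and $|\nu|$ is the volume spanned by the rows of $G-D$.

Fix a unit vector $y$. On $y^\perp$, the density of the $i$-th row equals $(2\pi)^{-1/2}e^{-(Dy)_i^2/2}$ times the density of its projection onto $y^\perp$. The projected rows span the volume $|\langle\nu,y\rangle|$. Lemma F.1 thus gives, for even $f\ge0$ and $j\in\{0,1\}$,

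$$\mathbb E\big[|\nu|^jf(x)\big]=c_D\int f(y)\;\mathbb E|\langle\nu,y\rangle|^{j+1}\,\beta(dy), \tag{6}$$

where $c_D>0$ depends only on $D$.

With $j=0$, this says that $x$ has density $c_Dh$ with respect to $\beta$, where $h(y)=\mathbb E|\langle\nu,y\rangle|$. We also have $h(y)=\mathbb E[|\nu|\,|\langle x,y\rangle|]$. So (6) with $j=1$ gives

$$h(y)=c_D\int|\langle y,y'\rangle|\;\mathbb E\langle\nu,y'\rangle^2\,\beta(dy').$$

The weight $\mathbb E\langle\nu,y'\rangle^2$ is a nonzero, nonnegative quadratic form in $y'$. It is therefore proportional to $\sum_j\alpha_j\langle e_j,C^{-1/2}y'\rangle^2$ for some unit vectors $e_j$ and probability weights $\alpha_j$.

For a standard Gaussian $z$, a unit vector $e$ and $u\neq0$,

$$\mathbb E\big[|\langle u,z\rangle|\langle e,z\rangle^2\big]=\sqrt{2/\pi}\,\big(|u|+\langle u,e\rangle^2/|u|\big).$$

Take $u=C^{1/2}y$ and apply (4) on the span of $u$ and $e_j$. We find that a constant multiple $\tilde h$ of $h$ satisfies

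$$\big|\tilde h(y)-|u|\big|\lesssim\kappa^{-1/2}|u|+\sum_j\alpha_j|\langle u,e_j\rangle|.$$

Now let $y\sim\beta$. Since $\langle u,e_j\rangle=\langle C^{-1/2}y,Ce_j\rangle$, (4) gives $\mathbb E|\langle u,e_j\rangle|\lesssim\|C\|$. Next, (5) with $A=C$ gives

$$\mathbb E\big||u|-\|C\|_F\big|\le\frac{\mathbb E|y^TCy-\operatorname{Tr}C^2|}{\|C\|_F}\lesssim\frac{\|C^2\|_F}{\|C\|_F}\le\|C\|.$$

Hence $\int\big|\tilde h/\|C\|_F-1\big|\,d\beta\lesssim\kappa^{-1/2}$. Normalizing $\tilde h$ to a probability density at most doubles this error. ∎

## B Proof of Theorem 5.1

Let $\Theta=[\theta_0,M]$ and $E_0=[0,I_k]$, and put $\Sigma(u)=(E_0^TE_0+u\Theta^T\Theta)^{-1}$. This inverse exists because $\theta_0\ne0$. Completing the square gives

$$|y|^2+u|t\theta_0+My|^2=q(u)t^2+(y-t\mu(u))^TK(u)^{-1}(y-t\mu(u)).$$

It follows that

$$\Big(\frac{g_0}{\sqrt{q(u)}},\;\frac{g_0\,\mu(u)}{\sqrt{q(u)}}+K(u)^{1/2}g\Big)\sim\mathcal N(0,\Sigma(u)). \tag{7}$$

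By (1), $\hat\theta\ne0$. Let $t=\pm1/|\hat\theta|$, with a uniformly random sign, and let $X=(t,t\hat\zeta)$.

**Lemma B.1.** *In the setting of Theorem 5.1(a), claims 2 and 3 of Theorem A.1 hold with $(x,C,\kappa)$ replaced by $(X,\Sigma(\hat\tau),\hat\kappa)$.*

*Proof.* Write $\Sigma=\Sigma(\hat\tau)$. By (7),

$$\hat\tau\,\Theta\Sigma\Theta^T=\hat\tau M\hat KM^T+\frac{\hat\tau}{\hat q}(\theta_0+M\hat\mu)(\theta_0+M\hat\mu)^T.$$

The first term has the same nonzero eigenvalues as $I-\hat K$, and its trace is $\hat\tau$. The second is positive semi-definite, with trace at most one by the definition of $\hat q$. Hence

$$1\le\operatorname{Tr}\Theta\Sigma\Theta^T\le1+1/\hat\tau,\qquad\hat\tau^2\|\Theta\Sigma\Theta^T\|_F^2\ge\hat\kappa. \tag{8}$$

Suppose first that $\Theta$ is injective, and let $S=(\Theta^T\Theta)^{1/2}$. Equation (1) says that $(G\Theta-E_0)X=0$ and $|\Theta X|=1$. Thus $SX$ is the unit null vector of $G\Theta S^{-1}-D$, where $D=E_0S^{-1}$ and $G\Theta S^{-1}$ is standard Gaussian.

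The matrix $C=(D^TD+\hat\tau I)^{-1}=S\Sigma S$ has the same nonzero eigenvalues as $\Theta\Sigma\Theta^T$. Since $D$ has a nontrivial kernel, $\|C\|=1/\hat\tau$. By (8), Theorem A.1 applies with $\kappa\ge\hat\kappa$. Multiplying by $S^{-1}$ gives the claim.

In general, replace $\Theta$ by $\binom{\Theta}{\epsilon I}$, append $k+1$ independent Gaussian columns to $G$, and keep $\hat\tau$ fixed. As $\epsilon\to0$, the vector $X$ converges almost surely, and $\Sigma$ and the quantities in (8) converge. The trace condition of Theorem A.1 therefore holds for small $\epsilon$. Claim 2 passes to the limit by lower semicontinuity of $d_{\rm TV}$, and claim 3 by Fatou's lemma. ∎

*Proof of (a).* Both $L(\hat\zeta)$ and $|\hat\theta|^2=t^{-2}$ are functions of linear images of $X$, of rank at most $\ell+1$ and $1$ respectively. Apply Lemma B.1 and (7).

*Proof of (b).* Write $\theta=\theta_0+M\zeta$, and let $p_k$ be the standard Gaussian density on $\mathbb R^k$. Apply Lemma F.2 to the field $\zeta\mapsto\zeta-G\theta$ on $\{\theta\ne0\}$. It shows that $\hat\zeta$ has density

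$$|\theta|^{-k}p_k(\zeta/|\theta|)\;\mathbb E\big[|\det(I-GM)|\;\big|\;G\theta=\zeta\big].$$

Under the conditioning, $G$ has independent rows and mean $\zeta\theta^T/|\theta|^2$. By Jensen's inequality and multilinearity of the determinant, the expectation is at least $|\det(I-\zeta\theta^TM/|\theta|^2)|$. Multiplied by $|\theta|^{-k}$, this is the absolute Jacobian of the map $\zeta\mapsto\zeta/|\theta|$. By the area formula, the law of $\hat\zeta/|\hat\theta|$ dominates the standard Gaussian measure on the image of this map.

If $|Mg|<1$, the function $y\mapsto|\theta_0+yMg|-y$ decreases strictly on $[0,\infty)$, from $|\theta_0|$ to $-\infty$. It has a unique root $y(g)>0$, and $\zeta=y(g)g$ is the unique preimage of $g$. This proves (b). It also gives a coupling under which

$$\hat\zeta=|\hat\theta|\,g\quad\text{and}\quad|\hat\theta|=y(g)\qquad\text{on the event }\{|Mg|<1\}. \tag{9}$$

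∎

## C Proof of Theorem 5.2

Let $Y=ZZ^T$. We need a deterministic equivalent for $(Y+A)^{-1}$ that is uniform in $A$ and valid down to $N=m$.

**Lemma C.1.** *Let $N\ge m$, $A=\operatorname{diag}(A_i)\succeq0$ and $\phi(y)=\sum_iA_i/(A_i+y)$. Suppose that $a>0$ solves $a=N-m+\phi(a)$ and that $a\to\infty$. Then*

$$\operatorname{Tr}A(Y+A)^{-1}=\phi(a)\big(1+O_P(a^{-1/2})\big).$$

*Moreover, define $\mathcal E$ by*

$$(Y+A)^{-1}=(aI+A)^{-1}+a(aI+A)^{-1}\mathcal E\,(aI+A)^{-1}.$$

*There is an event $\mathcal A$, with probability tending to one, such that $\mathbb E[\mathbf 1_{\mathcal A}(u^T\mathcal Eu')^2]\lesssim a^{-1/2}|u|^2|u'|^2$ for all deterministic $u,u'$.*

*Proof.* For a set $\mathcal I$ of at most two row indices, let

$$\Pi_{\mathcal I}=I_N-Z_{-\mathcal I}^T(Z_{-\mathcal I}Z_{-\mathcal I}^T+A_{-\mathcal I})^{-1}Z_{-\mathcal I},\qquad T_{\mathcal I}=Z_{\mathcal I}\Pi_{\mathcal I}Z_{\mathcal I}^T,$$

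where $-\mathcal I$ denotes the remaining indices. The matrix $\Pi_{\mathcal I}$ is independent of $Z_{\mathcal I}$. By the Schur complement formula, the $\mathcal I\times\mathcal I$ block of $(Y+A)^{-1}$ is $(A_{\mathcal I}+T_{\mathcal I})^{-1}$.

We have $0\preceq\Pi_\emptyset\preceq\Pi_{\mathcal I}\preceq I_N$, and $\Pi_{\mathcal I}-\Pi_\emptyset$ has rank at most $|\mathcal I|$. For $A\succ0$ this follows from $\Pi_{\mathcal I}=(I_N+Z_{-\mathcal I}^TA_{-\mathcal I}^{-1}Z_{-\mathcal I})^{-1}$, and in general by continuity. Put

$$\hat\phi=\operatorname{Tr}A(Y+A)^{-1}=\sum_i\frac{A_i}{A_i+T_i},\qquad\hat a=\operatorname{Tr}\Pi_\emptyset=N-m+\hat\phi.$$

Then $0\le\operatorname{Tr}\Pi_{\mathcal I}-\hat a\le|\mathcal I|$ and $\hat a-a=\hat\phi-\phi(a)$.

Conditionally on $\Pi_{\mathcal I}$, with $y=\operatorname{Tr}\Pi_{\mathcal I}$, we have

$$\mathbb E\|T_{\mathcal I}-yI\|^8\lesssim y^4,\qquad\text{and}\qquad\mathbb E\|T_{\mathcal I}^{-1}\|^4\lesssim y^{-4}\ \text{ if }y\ge20. \tag{10}$$

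The first is the moment bound for Gaussian chaos of order two. For the second, let $z$ be standard Gaussian and $0\preceq\Pi\preceq I$. Then $\mathbb Ee^{-uz^T\Pi z}\le(1+2u)^{-\operatorname{Tr}\Pi/2}$ for $u\geq0$, so the negative moments of $z^T\Pi z$ are at most those of $\chi^2_{\operatorname{Tr}\Pi}$. Given the other rows, each diagonal entry of $T_{\mathcal I}^{-1}$ is the reciprocal of such a form, with trace at least $y-1$.

On the event $\{\hat a<a/2\}$,

$$\frac a2<\phi(a)-\hat\phi\le\sum_i\frac{A_i}{A_i+a}\,\mathbf 1\{T_i>a,\ \operatorname{Tr}\Pi_i\le a/2+1\}.$$

Each indicator has mean $O(1/a)$ by Chebyshev's inequality, and $\phi(a)\le a$. By Markov's inequality, this event has probability $O(1/a)$.

The function $y-\phi(y)$ has slope at least one. So on the event $\{\hat a\ge a/2\}$,

$$|\hat a-a|\le|\hat\phi-\phi(\hat a)|\le2\sum_i\frac{A_i}{A_i+a}\;\frac{1+|T_i-\operatorname{Tr}\Pi_i|}{T_i}\,\mathbf 1\{\operatorname{Tr}\Pi_i\ge a/2\}.$$

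By (10), the right-hand side has mean $O(\phi(a)a^{-1/2})$. This proves the first claim. It also shows that $\mathcal A=\{|\hat a-a|\le a^{3/4}\}$ has probability tending to one.

With $\Delta=T_{\mathcal I}-aI$, the resolvent identity gives

$$a\,\mathcal E_{\mathcal I\mathcal I}=-\Delta+\Delta(A_{\mathcal I}+T_{\mathcal I})^{-1}\Delta .$$

On $\mathcal A$ we have $|\operatorname{Tr}\Pi_{\mathcal I}-a|\le a^{3/4}+2$. So (10) yields $\mathbb E[\mathbf 1_{\mathcal A}\mathcal E_{ij}^2]\lesssim a^{-1/2}$ for all $i,j$.

Changing the signs of rows of $Z$ preserves $\mathcal A$ and conjugates $\mathcal E$ by a diagonal sign matrix. Hence the variables $\mathbf 1_{\mathcal A}\mathcal E_{ij}$, $i<j$, are orthogonal in $L^2$. This bounds the off-diagonal part of $u^T\mathcal Eu'$. The diagonal part is bounded by the triangle inequality, since $\sum_i|u_iu_i'|\le|u||u'|$. ∎

*Proof of Theorem 5.2(a).* Rotate $\mathbb R^m$ so that $FF^T$ is diagonal.

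**Step 1: deterministic parameters.** For $\varrho>0$ and $i\in\{1,2\}$, let

$$d_i(\varrho)=\sum_j\Big(\frac{\varrho f_j^2}{1+\varrho f_j^2}\Big)^i,\qquad a(\varrho)=N-m+d_1(\varrho),\qquad u(\varrho)=\varrho\,a(\varrho).$$

For $A=u(\varrho)FF^T$, the equation in Lemma C.1 is solved by $a(\varrho)$, and $\phi(a(\varrho))=d_1(\varrho)$.

Equation (2) is equivalent to $u(\rho)=d_1(\rho)$. Call this common value $\tau$, and set $a=a(\rho)=\tau/\rho$ and $\kappa_*=d_2(\rho)+\rho\tau$. Since $\tau\le\rho\sum_jf_j^2$, the Cauchy–Schwarz inequality gives

$$N_*-N=\tau+\sum_j\frac{\rho f_j^4}{1+\rho f_j^2}\le\Big(\rho\tau\sum_jf_j^2\Big)^{1/2}+\Big(d_2(\rho)\sum_jf_j^4\Big)^{1/2}\le\eta\sqrt{\kappa_*}.$$

Thus $\kappa_*\to\infty$, and $a\ge\tau\ge\kappa_*/2\to\infty$.

**Step 2: the random parameters $\hat\tau$ and $\hat\kappa$.** Since $M^TM=F^TY^{-1}F$, Woodbury's identity gives $u\psi(u)=\operatorname{Tr}A(Y+A)^{-1}$ for $A=uFF^T$. For $|\log(\varrho/\rho)|\le1$, the functions $d_1$, $d_2$ and $a(\cdot)$ vary by bounded factors. For such $\varrho$, Lemma C.1 gives

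$$\psi(u(\varrho))=\bar\psi(\varrho)\big(1+O_P(a^{-1/2})\big),\qquad\bar\psi(\varrho)=\frac{d_1(\varrho)}{u(\varrho)},\qquad\bar\psi(\rho)=1.$$

Using $d_2\le d_1\le a(\varrho)$, we have on the same range

$$-\frac{d\log\bar\psi}{d\log\varrho}=\frac{d_2}{d_1}+\frac{d_1-d_2}{a(\varrho)}\ge\max\Big\{\frac{d_2}{d_1},\frac{d_1}{a(\varrho)}\Big\}\gtrsim\frac{\kappa_*}\tau,\qquad1\le\frac{d\log u}{d\log\varrho}\le2.$$

Moreover $\kappa_*/\tau\ge\sqrt{\kappa_*/a}$, which is of larger order than $a^{-1/2}$.

Fix $\epsilon\in(0,1]$ and let $u_\pm=u(e^{\pm\epsilon}\rho)$. With probability tending to one,

$$\psi(u_-)-1\gtrsim\epsilon\kappa_*/\tau\qquad\text{and}\qquad\psi(u_+)<1 .$$

Then $\|M\|_F>1$ and $e^{-2\epsilon}\tau\le u_-<\hat\tau<u_+\le e^{2\epsilon}\tau$. Hence $\hat\tau/\tau\to1$ in probability.

Next, $\hat\kappa=\hat\tau^2|\psi'(\hat\tau)|$, and $u^2|\psi'(u)|$ is increasing in $u$. Taking $\epsilon=1$, we get

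$$\psi(u_-)-1=\int_{u_-}^{\hat\tau}|\psi'(u)|\,du\le\frac{\hat\kappa}{u_-}\lesssim\frac{\hat\kappa}\tau .$$

So $\hat\kappa\gtrsim\kappa_*$ with probability tending to one, and $\hat\kappa\to\infty$ in probability.

**Step 3: the covariance.** Take $A=\tau FF^T$ and $\mathcal R=(Y+A)^{-1}$. Woodbury's identity gives

$$q(\tau)=\tau w_0^T\mathcal Rw_0,\qquad\mu(\tau)=-\tau F^T\mathcal Rw_0,\qquad K(\tau)=I-\tau F^T\mathcal RF.$$

Write $v_\rho=(w_0+F\mu_\rho,\mu_\rho)$. Replacing $\mathcal R$ by $\bar{\mathcal R}=(aI+A)^{-1}$ in these formulas gives $q_\rho$, $\mu_\rho$ and $K_\rho$.

Put $u_0=\sqrt{a\tau}\,\bar{\mathcal R}w_0$ and $U=\sqrt{a\tau}\,\bar{\mathcal R}F$. Then $|u_0|^2\le q_\rho$ and $U^TU\preceq K_\rho$, and

$$q(\tau)-q_\rho=u_0^T\mathcal Eu_0,\qquad\mu(\tau)-\mu_\rho=-U^T\mathcal Eu_0,\qquad K(\tau)-K_\rho=-U^T\mathcal EU.$$

Let $L'$ be any deterministic matrix with $k$ columns, and let $\Gamma'=L'K_\rho L'^T$. Applying Lemma C.1 entry by entry, we obtain

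$$\begin{gathered}
q(\tau)/q_\rho=1+o_P(1),\qquad|L'(\mu(\tau)-\mu_\rho)|^2=o_P(q_\rho\operatorname{Tr}\Gamma'),\\
\|L'K(\tau)L'^T-\Gamma'\|_F+\big|\operatorname{Tr}(L'K(\tau)L'^T-\Gamma')\big|=o_P(\operatorname{Tr}\Gamma').
\end{gathered}\tag{11}$$

Consider the linear image of $X$ given by

$$\big(\sqrt{q_\rho}\,t,\;tL'(\hat\zeta-\mu_\rho)\big). \tag{12}$$

Suppose $\Gamma'=I_\ell$ with $\ell$ fixed. By (7) and (11), the same linear image of $\mathcal N(0,\Sigma(\tau))$ has covariance $I_{\ell+1}+o_P(1)$. This remains true for $\Sigma(\hat\tau)$, which lies between $\Sigma(\tau)$ and $(\tau/\hat\tau)\Sigma(\tau)$ in the semi-definite order.

Lemma B.1 and Step 2 now show that the conditional law of (12) tends to $\mathcal N(0,I_{\ell+1})$ in total variation, in probability. Hence so does its unconditional law. Taking the ratio of the two components gives the Cauchy limit for $L'(\hat\zeta-\mu_\rho)/\sqrt{q_\rho}$. The first component gives the limit of $|\hat\theta|^2/q_\rho$.

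Finally, $L\hat v=Lv_\rho+L\binom FI(\hat\zeta-\mu_\rho)$. If $L\binom FI$ has rank $\ell$, it factors through a matrix $L'$ with $\Gamma'=I_\ell$. ∎

*Proof of Theorem 5.2(b).* Use the coupling (9). Since $g$ is standard Gaussian given $Z$, it is independent of $Z$. For $c\ge0$, let

$$w_c=\sqrt{c(N-N_*)}\;\frac{w_0}{|w_0|}+Fg .$$

For any fixed $w$, $|Z^+w|^2$ has the law of $|w|^2/\chi^2_{N-m+1}$. Hence $\Pr(|Z^+w_c|<1)=\Pr(\chi^2_{N-m+1}-|w_c|^2>0)$, with the two terms independent.

This difference has mean $1+(1-c)(N-N_*)$. Since $\|F\|^2\le\eta$, its variance is at most

$$2(N-N_*+1)+2\eta^2+4c(N-N_*)\eta=o\big((N-N_*)^2\big).$$

So the probability tends to one for $c<1$ and to zero for $c>1$.

The case $c=0$ shows that $\Pr(|Mg|<1)\to1$. On this event, (9) gives $\hat v=v_0+|\hat\theta|\xi_0$. On the same event and for $c>0$, the inequality $|Z^+w_c|<1$ is equivalent to $y(g)^2<|w_0|^2/(c(N-N_*))$. This gives the limit of $|\hat\theta|^2$. ∎

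## D Proof of Theorem 5.3

Let $e=\Lambda v_\rho-D_\pi^{1/2}\bar r$, so that $|e|^2=\operatorname{MSBE}(v_\rho)$. Let $y=t\Lambda(\hat v-v_\rho)$, with $t=\pm1/|\hat\theta|$. Then

$$\operatorname{MSBE}(\hat v)=|e|^2+2\langle e,y\rangle/t+|y|^2/t^2.$$

We claim that, in both cases,

$$|y|^2=(1+o_P(1))\operatorname{Tr}\Gamma,\qquad\langle e,y\rangle=O_P\big((e^T\Gamma e)^{1/2}\big). \tag{13}$$

Note that Assumption 2 gives $\|\Gamma\|_F=o(\operatorname{Tr}\Gamma)$. In case (b), $y=\pm\Lambda\xi_0$ with probability tending to one, and (13) follows from Chebyshev's inequality.

In case (a), $y$ is the second component of (12) for $L'=\Lambda\binom FI$, and $\Gamma'=\Gamma$. Let $\hat\Gamma(u)$ be the covariance of the corresponding image of $\mathcal N(0,\Sigma(u))$. By (7),

$$\hat\Gamma(u)=L'K(u)L'^T+L'(\mu(u)-\mu_\rho)(\mu(u)-\mu_\rho)^TL'^T/q(u).$$

By (11), $\operatorname{Tr}\hat\Gamma(\tau)=(1+o_P(1))\operatorname{Tr}\Gamma$ and $\|\hat\Gamma(\tau)\|_F=o_P(\operatorname{Tr}\Gamma)$. Both statements also hold at $\hat\tau$, because the trace and the Frobenius norm are monotone on positive semi-definite matrices. Claim 3 in Lemma B.1 now gives the first part of (13). The second part is the rank-one case of Step 3.

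By (13) and Assumption 2, the cross term is

$$o_P(1)\,|e|\,(\operatorname{Tr}\Gamma)^{1/2}/|t|\le o_P(1)\big(|e|^2+\operatorname{Tr}\Gamma/t^2\big).$$

Therefore $\operatorname{MSBE}(\hat v)=(1+o_P(1))(|e|^2+|\hat\theta|^2\operatorname{Tr}\Gamma)$. In case (a), take $g_N=\sqrt{q_\rho}\,t$. In case (b), apply Theorem 5.2(b). ∎

## E Proof of Corollary 6.1

Here $m=n$, $B_0=I$ and $B_1=-\gamma[I,0]$, so $\theta_0=Rr$ and $M=\gamma[R,0]$. The column of $M$ for an unvisited state is zero. The prediction at that state is therefore $|\hat\theta|$ times an independent $\mathcal N(0,1)$ variable.

The nonzero eigenvalues of $M^TM$ are $\gamma^2x/(n(x+\bar\lambda)^2)$, where $x$ ranges over the nonzero eigenvalues of $Z^TZ/n$. By the Marchenko–Pastur theorem (Bai & Silverstein, 2010), the counting measure of these $x$, divided by $n$, converges weakly to

$$\frac{\sqrt{(4c-(x-1-c)^2)_+}}{2\pi x}\,dx .$$

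Hence $\psi(nu)\to\Psi(u)$ in probability for each $u>0$. The function $\Psi$ decreases strictly to zero. With $y=1+c+\bar\lambda$, differentiating the Stieltjes transform of the semicircle law gives

$$\Psi(0^+)=\frac{\gamma^2}2\Big(\frac y{\sqrt{y^2-4c}}-1\Big).$$

This exceeds one exactly when (3) holds.

Under (3), we thus have $\hat\tau/n\to u_*$. The matrix $I-\hat K$ has trace $\hat\tau$ and vanishes outside its leading $n\times n$ block $H$. So $\hat\kappa\ge\hat\tau^2/n\to\infty$. Minimizing $|\zeta|^2+\hat\tau|R(r+\gamma\zeta)|^2$ over $\mathbb R^n$ gives $\hat q=r^THr/\gamma^2$. The law of $H$ is invariant under orthogonal conjugation, and $\|H\|\le1$. Hence $\gamma^2\hat q/|r|^2\to u_*$ in probability. Theorem 5.1(a) gives $\gamma^2|\hat\theta|^2/|r|^2\Rightarrow u_*/g_0^2$, and the Cauchy limit follows.

If (3) is strictly reversed, then $\bar\lambda>0$ or $c\ne1$. For $c\neq1$, the smallest nonzero $x$ converges to $(1-\sqrt c)^2$ by the Bai–Yin theorem. In either case $\|R\|^2=O_P(1/n)$ and $|Mg|^2\to\Psi(0^+)<1$ in probability. By (9), with probability tending to one,

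$$|\hat\theta|\le\frac{|\theta_0|}{1-|Mg|}=O_P\big(|r|/\sqrt n\big).$$

Finally, for $\bar\lambda=0$, evaluating the integral gives

$$2u\Psi(u)=\sqrt{(u\gamma^2+1+c)^2-4c}-u\gamma^2-|1-c| .$$

Solving $\Psi(u_*)=1$ yields $(1+\gamma^2)u_*=\gamma^2\min\{1,c\}-|1-c|$, which is the stated formula. ∎

## F Intermediary Lemmas

**Lemma F.1 (Blaschke–Petkantschin Formula).** (Schneider & Weil, 2008, Theorem 7.2.1.) *There is $c_k>0$ such that, for every measurable $f\ge0$ on $(\mathbb R^{k+1})^k$,*

$$\int f(a)\,da=c_k\int_{|y|=1}\int_{(y^\perp)^k}f(a)\operatorname{vol}_k(a)\,da\,dy,$$

*where $\operatorname{vol}_k(a)$ is the volume of the parallelepiped spanned by $a_1,\dots,a_k$.*

**Lemma F.2 (Kac–Rice Formula).** (Azaïs & Wschebor, 2009, Theorem 6.2.) *Let $\mathcal X$ be an almost surely $C^1$ Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$. Suppose that each $\mathcal X(\zeta)$ has a nondegenerate density $p_\zeta$, and that almost surely $\mathcal X$ has no zero at which $\det\mathcal X'=0$. Then the expected number of zeros in a Borel set $E$ is*

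$$\int_Ep_\zeta(0)\;\mathbb E\big[|\det\mathcal X'(\zeta)|\;\big|\;\mathcal X(\zeta)=0\big]\,d\zeta .$$
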